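# Exact Disentanglement Maps in Non-Markovian Causal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose latent causal variables, possibly confounded, are observed through an unknown nonlinear map under several domains and interventions. Which of them can be separated from which? Li, Pan and Bareinboim (2024) proposed the algorithm CRID for this question, stated its soundness as their main theorem, and left completeness open. We show that CRID can return a false conclusion, and we replace it by an algorithm that is sound for every input. The new algorithm also uses higher derivatives of density ratios and the marginal laws of sets already identified.

Our main result is a converse. In two settings, one pair of indistinguishable models realizes all the entanglement that the algorithm leaves. The first covers every diagram when the experiments are sufficiently replicated and the variables are vector-valued; scalar variables must pass a graphical test. The second covers variables of any dimension when mechanisms are varied one at a time, on a class containing all DAGs, all bidirected graphs and all fully confounded DAGs. There the exact answer takes polynomial time. Completeness for arbitrary inputs remains open.

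## 1 Introduction

Causal questions usually concern variables that a sensor does not record directly. A representation can answer them only if it keeps the relevant variables apart. One distribution never guarantees this under nonlinear mixing [2], but sufficiently different distributions can [3].

Most nonparametric results assume that the latent variables are unconfounded [4–7]. Li, Pan and Bareinboim [1] removed this assumption. Their algorithm CRID reads a diagram and a list of intervention targets. It returns a *causal disentanglement map*, in which a missing edge $V_j\to\widehat V_i$ asserts that the estimate of $V_i$ does not depend on $V_j$. Their Theorem 1 states that these assertions are correct. It says nothing about the edges that remain [1, App. G.5].

| Work | Confounding | Graph given | Guarantee | Converse |
|---|---|---|---|---|
| [4] | no | yes | ancestors, blocks or single variables | particular designs |
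| [5] | no | no | surrounding parents | soft interventions |
| [6] | no | no | intimate neighbours | – |
| [7] (additive or heteroscedastic noise) | no | no | surrounding parents | – |
| [1] | yes | yes | a map (see Ex. 1) | a two-variable example |
| This paper | yes | yes | a map, for every input | the whole map, in two general settings |

Table 1: Results under nonparametric mixing.

For a concrete case, take $V_1\leftrightarrow V_2\leftrightarrow V_3$ together with $V_1\to V_4\leftarrow V_3$. CRID leaves $V_1$ and $V_3$ entangled however many soft interventions are supplied. We prove that this is unavoidable under rank conditions on the joint densities, of any order. We also prove that a first-order condition on one identifiable margin separates them.

The contributions are:

1. **Graphical criteria in both directions.** Props. 2–4 certify disentanglement. Prop. 5 constructs confounded models in which a prescribed entanglement cannot be detected.
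2. **A sound algorithm** (Thm. 1). It recovers the criteria of [1] and avoids the step at which CRID fails.
3. **Completeness** (Thm. 2). In the two settings above, no further edge can be removed.

Proofs are in Appendix B.

**Preliminaries.** Let $G$ be an acyclic directed mixed graph on $\mathbf V=\{V_1,\dots,V_d\}$. We identify variables with their indices. Each $V_i$ takes values in $\mathbb R^{n_i}$; the setting of [1] is $n_i=1$. Put $\dim A=\sum_{i\in A}n_i$ and $n=\dim\mathbf V$. Let $E_A\subseteq\mathbb R^n$ be the coordinate subspace of $A$. For a multi-index $\mu$, $\operatorname{supp}\mu$ is the set of variables it involves.

A set is *connected* if the bidirected edges inside it connect it. Maximal connected sets are *c-components*. A *sink* of $S$ is a member with no child in $S$. The sets $\overline{Pa}(S)$ and $An(S)$ consist of $S$ with its parents and its ancestors, respectively.

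A *complex* is a family of sets closed under taking subsets, and its maximal members are its *facets*. A *lattice* is a family that contains $\emptyset$ and $\mathbf V$ and is closed under union and intersection. In a lattice, $\mathrm{cl}(i)$ is the smallest member containing $i$. Variables with the same closure form a *block*.

## 2 Modeling Designs and Exact Disentanglement

We first encode domains and interventions in one object.

**Definition 2.1 (Design and model).** A *design* consists of $K$ regimes. Regime $k$ gives each $V_i$ a label $b_k(i)$, and some labels are marked *perfect*. A *model* consists of:

- independent exogenous variables, each available to one variable or to a set pairwise joined by bidirected edges;
- one structural function for each variable and label, which may read the parents and the available exogenous variables, but reads only private noise if the label is perfect;
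- a smooth diffeomorphism $f$ from $\mathbb R^n$ onto the data manifold.

In each regime, $\mathbf V$ must have a smooth positive density $p^k$. □

The input of [1] defines a design: two regimes share the label of $V_i$ when the selection diagram and the targets imply that its mechanism is the same in both. Let $T_k$ be the set of variables with perfect labels in regime $k$. Let $G_k$ be $G$ without the edges that have an arrowhead in $T_k$. A subscript $k$ on $\overline{Pa}$ or $An$ refers to $G_k$.

Models $\mathcal M$ and $\widehat{\mathcal M}$ are *equivalent* if they have the same data manifold and the same data law in every regime. Then $\widehat{\mathbf V}=\phi(\mathbf V)$, where $\phi=\hat f^{-1}\circ f$. A set $A$ is *identified* in $\mathcal M$ if $\phi_A$ depends only on $v_A$ for every equivalent $\widehat{\mathcal M}$.

**Definition 2.2 (Sound and exact maps).** The map of a lattice has an edge $V_j\to\widehat V_i$ exactly when $j\in\mathrm{cl}(i)$. Fix an assumption on the true model $\mathcal M$.

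- The map is *sound* if, for each such $\mathcal M$ and each equivalent $\widehat{\mathcal M}$, one permutation of the estimated coordinates makes every $\widehat V_i$ a function of $V_{\mathrm{cl}(i)}$.
- It is *exact* if it is sound and, for some such pair, every Jacobian entry that it allows is nonzero almost everywhere. □

Permuting rows does not change the number of nonzero entries of a Jacobian. Hence deleting any edge from an exact map makes it unsound.

**Comparing distributions.** Call $W\subseteq\mathbf V$ *clean* in regime $k$ if $\overline{Pa}_k(S)\subseteq S\cup W$ for every c-component $S$ of $G_k[An_k(W)]$. Ancestral sets, including $\mathbf V$, are clean. For clean $W$, each such $S$ gives a *factor* $a=(S,b_k|_S)$ on $W$, with *scope*
$$F_a=\overline{Pa}_k(S)\cap W.$$

A *contrast* on $W$ is a vector $\lambda\in\mathbb R^K$ with sum zero, supported on regimes in which $W$ is clean. With $p^k_W$ the marginal density, define
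$$\rho_\lambda=\sum_k\lambda_k\log p^k_W,\qquad c_a(\lambda)=\sum_{k:\ a\text{ is a factor in }k}\lambda_k .$$
Let $\mathcal K_\lambda$ be the complex generated by the scopes $F_a$ with $c_a(\lambda)\ne0$. For a complex $\mathcal K$ on $W$, let $\Lambda_W(\mathcal K)$ be the linear space of contrasts with $\mathcal K_\lambda\subseteq\mathcal K$.

**Definition 2.3 (Free derivatives).** A set $M$ of multi-indices is *free* for $(W,\mathcal K)$ if there are factors $a_\mu$, with $\operatorname{supp}\mu\subseteq F_{a_\mu}$, such that the functionals $(c_{a_\mu})_{\mu\in M}$ are linearly independent on $\Lambda_W(\mathcal K)$. □

Freeness is a finite test on the diagram and the design.

**Assumption 1 (Sufficient change of order $r\ge1$).** The model *varies on $W$* if its densities $p_W^k$ are smooth and the following holds. Whenever a set $M$ of multi-indices of orders $1,\dots,r$ is free for $(W,\mathcal K)$, the functionals
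$$\lambda\mapsto\partial^\mu\rho_\lambda(v),\qquad\mu\in M,\tag{1}$$
are linearly independent on $\Lambda_W(\mathcal K)$ for a dense set of $v$.

- The **joint version** requires that the true model vary on $\mathbf V$.
- The **block version** requires that it vary on every identified set. □

The joint version is a rank condition of the kind used in [1, 3, 6]. It asks for linear independence precisely where the design permits it (Props. 1 and 5). Soundness needs only the instances that the algorithm uses. No such condition is imposed on $\widehat{\mathcal M}$.

**Example 1 (CRID is not sound).** Let $V_1\to V_3$, with $V_2$ isolated and all variables scalar. Five domains change the laws of both $V_1$ and $V_2$. In each, $V_3=V_1+N$ with independent $N\sim\mathcal N(0,1)$. A sixth regime, in the first domain, shifts the mean of $N$.

CRID returns a map in which each estimate has at most two parents. But
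$$\widehat{\mathbf V}=(V_2,\ V_1,\ V_3-V_1+V_2)$$
satisfies $\widehat V_3=\widehat V_1+N$ and so defines an equivalent model. Its last coordinate depends on all three variables, so no relabelling repairs the conclusion.

The error arises because CRID separates $V_1$ from $V_2$ only up to a swap, and then reuses this fact as if no swap could occur. Appendix A.2 verifies the hypotheses of [1]. □

## 3 Graphical Criteria for and against Disentanglement

We begin with what any comparison reveals.

**Proposition 1 (Comparison on a margin).** *Suppose the densities $p_W^k$ are smooth.*

1. *$\partial^\mu\rho_\lambda=0$ unless $\operatorname{supp}\mu\in\mathcal K_\lambda$.*
2. *If $W$ is identified, then $\rho_\lambda=\hat\rho_\lambda\circ\phi_W$, and (1) of this proposition also holds for $\hat\rho_\lambda$.*
3. *If the functionals in Eq. (1) are independent on $\Lambda_W(\mathcal K)$ at some point, then $M$ is free for $(W,\mathcal K)$.* □

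The next two criteria identify sets without any relabelling, so they can be iterated.

**Proposition 2 (First-order criterion).** *Let $Z\subseteq F\subseteq W$. Suppose that $Z$ and $W$ are identified and that the model varies on $W$. If the first derivatives in the coordinates of $F\setminus Z$ are free for $(W,2^F)$, then $F$ is identified.* □

Taking $W\ne\mathbf V$ matters under confounding, because a c-component can split when variables are integrated out.

**Proposition 3 (Scalar criterion).** *Let $V_i\in W$ be scalar, and let $W$, $W\setminus\{i\}$ and $Z\subseteq W\setminus\{i\}$ be identified. If $Z$ m-separates $i$ from $W\setminus(Z\cup\{i\})$ in some $G_k$, then $Z\cup\{i\}$ is identified.* □

The third criterion separates factors that always change together. Let $M_s(\mathcal K)$ be the set of multi-indices of orders $1,\dots,s$ whose support lies in $\mathcal K$. Let $\mathcal K^{[s]}$ consist of the sets whose subsets of at most $s$ variables all lie in $\mathcal K$.

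**Proposition 4 (Facet criterion).** *Suppose that $W$ is identified, the model varies on $W$, $s\le r$, and $M_s(\mathcal K)$ is free for $(W,\mathcal K)$. Then each equivalent model has a permutation $\pi$ of the facets of $\mathcal K^{[s]}$ such that*
$$D\phi(v)^\top E_{\pi(F)}=E_F\quad\text{for every facet }F\text{ and every }v.$$
□

For $s=2$ the facets are the maximal cliques of a Markov network, which gives the intimate neighbours of [6]. For larger $s$ the criterion distinguishes a triangle inside one factor from a triangle assembled from several.

We now turn to the converse.

**Definition 3.1.** A lattice $\mathcal L$ is *stable on $W$* if it contains the facets of $\mathcal K_\lambda$ for every contrast $\lambda$ on $W$.

A set $A$ is *rooted* if there are connected sets $S_1,\dots,S_K$ with a common vertex such that, for each $k$,
$$S_k\cap T_k=\emptyset,\qquad \mathrm{sinks}(S_k)\subseteq A\subseteq\overline{Pa}(S_k).$$

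A variable $V_i$ is *movable* in $\mathcal L$ if its block has dimension at least two, or $\mathrm{cl}(i)=\{i\}$, or $\mathrm{cl}(i)$ is rooted. □

**Proposition 5 (Undetectable entanglement).** *For every diagram, design, lattice $\mathcal L$ and order $r$, there are equivalent models $\mathcal M$ and $\widehat{\mathcal M}$ with analytic densities such that:*

1. *$\mathcal M$ varies on every $W$ on which $\mathcal L$ is stable;*
2. *for every movable $V_i$, all entries of $\partial\hat v_i/\partial v_{\mathrm{cl}(i)}$ are nonzero almost everywhere.* □

A block of dimension at least two can be mixed without changing volume. Moving a lone scalar changes the density, and the sets $S_k$ supply the edges that produce this change.

Taking $\mathcal L=2^{\mathbf V}$ shows that both versions of Assumption 1 are satisfiable for every input.

## 4 Algorithmic Construction of the Exact Map

The algorithm maintains a lattice of sets. Conclusions that hold only up to a permutation are added last.

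**Algorithm 1 (LatticeID).** *Input:* the diagram, the design, the order $r$, and a version of Assumption 1.

1. Set $\mathcal L_0=\{\emptyset,\mathbf V\}$. Throughout, $\mathcal W$ denotes $\{\mathbf V\}$ in the joint version and the current $\mathcal L_0$ in the block version.
2. Repeat until $\mathcal L_0$ stops growing:
   - add each set given by Prop. 2 with $W\in\mathcal W$ and $Z\in\mathcal L_0$;
   - add each set given by Prop. 3 with $W,\ W\setminus\{i\},\ Z\in\mathcal L_0$;
   - close $\mathcal L_0$ under union and intersection.
3. Let $\mathcal L$ be the lattice generated by $\mathcal L_0$ and all facets given by Prop. 4 with $W\in\mathcal W$.
4. Return the map of $\mathcal L$.

Every step is a finite search, although not a polynomial one in general.

**Theorem 1 (Soundness).** *For every input, under the chosen version of Assumption 1, the returned map is sound. Every member of $\mathcal L_0$ is identified without relabelling.* □

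**Corollary 1 (Relation to CRID).** *Let the variables be scalar and $r\ge2$. LatticeID removes every edge removed by any sequence of applications of [1, Prop. 3, Lemma 2, Prop. 5], or by an application of [1, Prop. 4], provided the rank conditions they invoke hold in some model.* □

We next describe the inputs on which nothing is missed. Call a design *saturated* if the output of the joint version is stable on $\mathbf V$. Replication produces saturated designs.

**Lemma 1 (Replication).** *Take any design. Let $R$ contain every variable whose label changes, and every c-component of $G$ that meets some $T_k$. Repeat the design $L$ times, using fresh copies of the labels on $R$ each time.*

*Let $\mathcal K^*$ be the complex generated by all scopes on $\mathbf V$. The replicated design is saturated if $L>|M_r(\mathcal K^*)|$ and $\mathcal K_\lambda^{[r]}=\mathcal K_\lambda$ for all its contrasts. The latter condition holds whenever $r$ exceeds the number of variables in every scope.* □

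**Definition 4.1.** A diagram is *layered* if both of the following hold:

- its c-components can be ordered so that directed edges between them point forward;
- each directed edge inside a c-component is accompanied by a bidirected edge.

A design is *modular* if the following holds for each regime $k$ and each $V_i$, with c-component $C$ in $G$. There are $1+\dim\overline{Pa}(C)$ regimes with perfect set $T_k$ whose labels are pairwise distinct at $V_i$ and agree elsewhere. □

Layered diagrams include all DAGs, all bidirected graphs, all DAGs with every pair confounded, and the instrumental-variable graph.

**Theorem 2 (Completeness).**

*(a) **Arbitrary diagrams.** Under the joint version, the returned map is exact whenever the design is saturated and every variable is movable in the output lattice.*

*In particular, if all $n_i\ge2$, it is exact for every diagram and every saturated design. In that case $\mathrm{cl}(i)$ is the intersection of all facets containing $i$ of the complexes $\mathcal K_\lambda$ on $\mathbf V$, the empty intersection being $\mathbf V$.*

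*(b) **Arbitrary dimensions.** Under the block version, for every $r\ge1$, the returned map is exact for every layered diagram and every modular design. It needs no relabelling, does not depend on $r$, and can be computed in polynomial time.* □

The computation in (b) is as follows.

- Start from the lattice generated by the scopes on $\mathbf V$.
- For each regime $k$ and each $i\notin T_k$, let $U_i$ be the union of the c-components of $G$ that precede the c-component of $i$, and put
$$W_{ik}=U_i\cup T_k\cup\mathrm{cl}(i).\tag{2}$$
- In regime $k$, take the factor on $W_{ik}$ whose c-component contains $i$, and add its scope to the lattice.
- Repeat until no closure changes.

## 5 Examples

All variables in this section are scalar.

**Confounded graph.** Return to $V_1\leftrightarrow V_2\leftrightarrow V_3$ and $V_1\to V_4\leftarrow V_3$, with a modular design of soft interventions. Thirteen regimes suffice.

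The scopes on $\mathbf V$ are $\{1,2,3\}$ and $\{1,3,4\}$. They generate a stable lattice in which $\{1,3\}$ is a block, and both scopes are rooted. By Props. 2 and 5, this lattice gives the exact map under the joint version, for every $r$.

Under the block version, the identified set $\{1,3\}$ is a clean margin with factors of scope $\{1\}$ and $\{3\}$. The exact map then disentangles $V_1$ and $V_3$ completely.

**Beyond the Markov network.** Take the DAG with $V_1\to V_2,V_3$, with $V_2,V_3\to V_4$, and with $V_1,V_4\to V_5$. Suppose each domain changes every mechanism.

The maximal cliques of the moral graph are $\{1,2,3,4\}$ and $\{1,4,5\}$. The second-order criteria of [1, 6] therefore isolate no variable.

The scopes are $\{1,2\}$, $\{1,3\}$, $\{2,3,4\}$ and $\{1,4,5\}$. Their complex satisfies $\mathcal K^{[3]}=\mathcal K$ and $|M_3(\mathcal K)|=41$. With 42 domains and $r=3$, LatticeID isolates $V_1,\dots,V_4$ and returns $\mathrm{cl}(5)=\{1,4,5\}$. This set is rooted, so the map is exact.

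**Markovian check.** For a DAG with soft interventions, Theorem 2(b) gives $\mathrm{cl}(i)=\bigcap_{j:\,i\in\overline{Pa}(j)}\overline{Pa}(j)$. This is the surrounding-parent ambiguity of [5].

## 6 Conclusions

LatticeID is sound for all diagrams and designs. In the settings of Theorem 2, its remaining edges are also certificates of non-identifiability.

Two cases remain open: designs with too few distributions to be saturated, and lone scalar variables whose closure is not rooted. Exactness is a worst-case statement relative to Assumption 1, as is usual in identification theory. It does not exclude stronger conclusions under parametric restrictions or other genericity assumptions.

## References

1. A. Li, Y. Pan, E. Bareinboim. Disentangled representation learning in non-Markovian causal systems. NeurIPS, 2024.
2. A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. Neural Networks, 1999.
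3. A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.
4. W. Liang et al. Causal component analysis. NeurIPS, 2023.
5. J. Jin, V. Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267.
6. K. Zhang, S. Xie, I. Ng, Y. Zheng. Causal representation learning from multiple distributions: a general setting. ICML, 2024.
7. I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. AISTATS, 2025; arXiv:2604.23800.
8. J. Tian, J. Pearl. A general identification condition for causal effects. AAAI, 2002.
9. T. Richardson. Markov properties for acyclic directed mixed graphs. Scand. J. Statist., 2003.
10. I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.
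11. R. Evans. Margins of discrete Bayesian networks. Ann. Statist., 2018.
12. J. Brehmer, P. de Haan, P. Lippe, T. Cohen. Weakly supervised causal representation learning. NeurIPS, 2022.
13. A. Spantini, D. Bigoni, Y. Marzouk. Inference via low-dimensional couplings. JMLR, 2018.
14. D. Yao et al. Multi-view causal representation learning with partial observability. arXiv:2311.04056.
15. S. Lachapelle et al. Nonparametric partial disentanglement via mechanism sparsity. arXiv:2401.04890.
16. J. Brady et al. Interaction asymmetry: a general principle for learning composable abstractions. ICLR, 2025.
17. E. Acartürk et al. Block disentanglement in CRL: bridging identifiability and visual state estimation. arXiv:2610.06809.
18. D. Xu, A. Hyvärinen, S. Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.

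# Appendix

## A Background and Assumptions

### A.1 Standard facts

We use two published results.

**C-factorization** ([8]; used for densities in [1, Eq. (1), Prop. 2]). If $A$ is ancestral in $G_k$, then almost everywhere
$$p^k_A=\prod_S Q_{S,\,b_k|_S}\big(v_{\overline{Pa}_k(S)}\big).\tag{3}$$
The product runs over the c-components of $G_k[A]$. Each $Q$ is nonnegative and depends on the regime only through the labels on $S$.

**Global Markov property** [9]. An m-separation in $G_k$ implies the corresponding conditional independence in regime $k$.

We also need two observations.

*Identified sets.* The function $\phi_A$ depends only on $v_A$ exactly when $D\phi(v)^\top E_A=E_A$ for all $v$. Hence the identified sets form a lattice. The same identity then holds for $\phi^{-1}$, so $\phi_A$ is a diffeomorphism of $\mathbb R^{\dim A}$.

*Sinks.* For a factor $a=(S,b_k|_S)$ on a clean set $W$,
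$$\mathrm{sinks}(S)\subseteq F_a\subseteq\overline{Pa}_k(S).\tag{4}$$
Indeed, a vertex of $S\setminus W$ has a child in $An_k(W)$. Cleanliness puts the vertex in that child's c-component, so the child lies in $S$.

### A.2 Details of Example 1

Let $g=\log\cosh$. In domain $k=0,\dots,4$, give $(V_1,V_2)$ the density proportional to
$$\exp\!\Big(-\tfrac12(v_1^2+v_2^2)+kv_1+k^2v_2+\epsilon k^3g(v_1)+\epsilon k^4g(v_2)\Big),$$
with $\epsilon>0$ small. We check [1, Assumption 4] in the full-rank sense used in the proofs there.

- The points $(k,k^2)$ lie on a parabola and $g'$ is bounded. So any three domains have affinely independent scores at every point.
- Only the sixth regime changes $\partial_3\log p$. This gives the first-order condition for $\{1,2,3\}$.
- The second-order determinant for $\{1,2\}$ is a nonzero Vandermonde determinant times $\epsilon^2g''(v_1)g''(v_2)$, up to sign. It never vanishes.
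- All other conditions require more comparisons than the design contains.

CRID's first-order step on $\{1,2\}$ removes the edges from $V_3$ to $\widehat V_1$ and $\widehat V_2$. Its second-order step removes $V_1\to\widehat V_2$ and $V_2\to\widehat V_1$, as in [1, Ex. 5].

Now consider the set $\{1,3\}$ and the variable $V_2$. CRID records $V_1$ as already disentangled from $V_2$. One comparison is then enough for it to remove $V_2\to\widehat V_3$, as in [1, Ex. 13]. This gives the map claimed in Example 1.

## B Proofs

### B.1 Comparison on a margin: proof of Proposition 1

Apply (3) to $An_k(W)$. By cleanliness, a variable outside $W$ occurs only in the $Q$ of its own c-component. Integrating these variables out gives $p^k_W=\prod_aq_a(v_{F_a})$ almost everywhere, where $q_a$ depends only on $a$. Each $q_a$ is positive and finite almost everywhere. Hence
$$\rho_\lambda=\sum_ac_a(\lambda)\log q_a\quad\text{almost everywhere}.$$

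Suppose $\operatorname{supp}\mu\notin\mathcal K_\lambda$. From each variable in $\operatorname{supp}\mu$, choose one coordinate that $\mu$ involves. The mixed finite difference in these coordinates annihilates every summand. By continuity it annihilates $\rho_\lambda$ everywhere, which proves part 1.

If $W$ is identified, then $p^k_W=(\hat p^k_W\circ\phi_W)\,|\det D\phi_W|$. Thus $\hat p_W^k$ is smooth, and part 1 applies to it. The determinant cancels because $\sum_k\lambda_k=0$. This proves part 2.

By part 1, the functional in Eq. (1) vanishes on the common kernel of the $c_a$ with $\operatorname{supp}\mu\subseteq F_a$. It is therefore a linear combination of them. If the exterior product of these functionals is nonzero on $\Lambda_W(\mathcal K)$, then so is some term $\bigwedge_\mu c_{a_\mu}$ of its expansion. This proves part 3. □

### B.2 First-order criterion: proof of Proposition 2

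For $\lambda\in\Lambda_W(2^F)$, Prop. 1 gives
$$\nabla\rho_\lambda\in E_F,\qquad \nabla\rho_\lambda=D\phi^\top\nabla\hat\rho_\lambda\in D\phi^\top E_F.$$
On a dense set these gradients, together with $E_Z$, span $E_F$. Also $E_Z=D\phi^\top E_Z\subseteq D\phi^\top E_F$. So $E_F\subseteq D\phi^\top E_F$ on that set. The dimensions agree, and continuity gives equality everywhere. □

### B.3 Scalar criterion: proof of Proposition 3

Put $W'=W\setminus\{i\}$. Both $\phi_W$ and $\phi_{W'}$ are diffeomorphisms. So $\partial\phi_i/\partial v_i$ never vanishes and has constant sign.

Apply the Markov property to both models in regime $k$. For almost every $v_{W'}$, the monotone map $\phi_i(\cdot,v_{W'})$ sends the law of $V_i$ given $v_Z$ to the law of $\widehat V_i$ given $\phi_Z(v_Z)$.

Both laws have positive densities, so a monotone map of a given direction between them is unique. Hence $\phi_i$ agrees almost everywhere with a function of $(v_i,v_Z)$. By continuity it depends only on these variables. □

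### B.4 Facet criterion: proof of Proposition 4

Let $\mathcal P$ be the space of homogeneous polynomials of degree $s$ whose monomials have support in $\mathcal K$. Take $v$ in the dense set of Assumption 1, and put $\Phi=D\phi_W(v)$.

For each $P\in\mathcal P$ there is $\lambda\in\Lambda_W(\mathcal K)$ with
$$\rho_\lambda(v+x)=\rho_\lambda(v)+P(x)+O(|x|^{s+1}).$$
This is because the derivatives in $M_s(\mathcal K)$ can be prescribed, while the other derivatives vanish by Prop. 1.

The degree-$s$ Taylor term of $\hat\rho_\lambda$ at $\phi_W(v)$ is then $P\circ\Phi^{-1}$. By Prop. 1 it belongs to $\mathcal P$. By continuity, composition with $\Phi^{-1}$ maps $\mathcal P$ into itself at every $v$. This map is injective and $\mathcal P$ is finite-dimensional, so it is bijective.

The polynomial $\langle w,x\rangle^s$ lies in $\mathcal P$ exactly when the set of variables on which $w$ is nonzero belongs to $\mathcal K^{[s]}$. Consequently $\Phi^\top$ maps
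$$\bigcup_{F\text{ a facet of }\mathcal K^{[s]}}E_F$$
onto itself. A real vector space is not a finite union of proper subspaces. So the $E_F$ are the maximal subspaces of this union, and $\Phi^\top$ permutes them.

For each permutation, the set of $v$ at which it occurs is closed. These finitely many sets partition a connected space, so only one permutation occurs. □

### B.5 Attaching signs to a causal model

The following lemma turns formulas for densities into structural equations. It respects the diagram and all labels at once.

Suppose structural equations for the design generate variables $Y_1,\dots,Y_d$ in arbitrary measurable spaces. A *term* $t$ consists of:

- a connected set $S_t$ and, for each of its members, a set of accepted labels;
- a set $H_t$ with $\mathrm{sinks}(S_t)\subseteq H_t\subseteq\overline{Pa}(S_t)$;
- a function $\theta_t(y)=\sum_m\gamma_{tm}\prod_{j\in H_t}g_{tmj}(y_j)$, with $\gamma_{tm}\ge0$ and $|g_{tmj}|\le1$.

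Perfect labels may be accepted only when $S_t=H_t$ is a singleton. The term is *active* in a regime if all labels on $S_t$ are accepted. Write $\sigma^H=\prod_{j\in H}\sigma_j$.

**Lemma 2.** *Take finitely many terms with $\sum_{t,m}\gamma_{tm}^{1/d}<1$. There are structural equations for variables $(Y_i,\sigma_i)$, with $\sigma_i=\pm1$, that preserve the law of $Y$ in every regime and satisfy*
$$P^k(\sigma\mid y)=2^{-d}\sum_\Gamma\prod_{t\in\Gamma}\sigma^{H_t}\theta_t(y)>0.\tag{5}$$
*Here $\Gamma$ ranges over the sets of active terms whose $S_t$ are pairwise disjoint, including the empty set.*

*Proof.* We have $\sigma^{H_t}=\sigma^{S_t}\sigma^{H_t\triangle S_t}$. Every member of $H_t\triangle S_t$ has a child in $S_t$. Assign its sign to one such child. Assign $g_{tmj}$ to $j$ if $j\in S_t$, and to a child in $S_t$ otherwise. This gives
$$\sigma^{H_t}\prod_jg_{tmj}(y_j)=\prod_{i\in S_t}\sigma_iw_{tmi},$$
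where $|w_{tmi}|\le1$ and $w_{tmi}$ reads only $y_i$ and the parents of $i$. If $S_t=H_t=\{i\}$, it reads only $y_i$.

Choose a bidirected spanning tree of each $S_t$. For each $t$, $m$ and tree edge $e$, give the endpoints of $e$ a new independent fair sign $\varepsilon_{tme}$. Generate $Y_i$ as before. Using new private noise, draw $\sigma_i$ with probability
$$\frac12\Big(1+\sigma_i\sum_{t,m}\gamma_{tm}^{1/|S_t|}\,w_{tmi}\prod_{e\ni i}\varepsilon_{tme}\Big).$$
The sum runs over the terms with $i\in S_t$ that accept the label of $i$. Its absolute value is bounded by a constant less than one. The rule depends on the regime only through that label, and for a perfect label it reads no parent or confounder.

Multiply these probabilities over $i$, expand, and average over $\varepsilon$. The expansion converges absolutely. In each summand, every vertex selects either $1$ or one pair $(t,m)$.

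A summand survives only if the two endpoints of each tree edge of $t$ both select $(t,m)$ or both do not. By connectedness, all of $S_t$ selects the pair or none of it does. Summing over $m$ gives (5). □

### B.6 Undetectable entanglement: proof of Proposition 5

We construct the models on the cube $(-1,1)^n$, with densities taken relative to the uniform law. Applying $x\mapsto\tan(\pi x/2)$ to each coordinate transfers them to $\mathbb R^n$. For a coordinate $c$ of $V_i$, write $\mathrm{cl}(c)$ for the set of coordinates of $\mathrm{cl}(i)$.

**Step 1: the change of coordinates.** In each block $B$ of dimension at least two, choose nonzero numbers $\alpha_c$, one per coordinate, with sum zero. Put $\alpha_c=0$ for all other coordinates. Define
$$\xi_c(x)=\alpha_c\sin(\pi x_c)\prod_{e\in\mathrm{cl}(c)\setminus\{c\}}\cos(\pi x_e).$$
Block $B$ contributes $\pi(\sum_{c\in B}\alpha_c)\prod_{e\in\mathrm{cl}(B)}\cos(\pi x_e)=0$ to the divergence of $\xi$. So its time-$\eta$ flow $\tau$ preserves volume.

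List as $c_1,\dots,c_q$ the scalar variables that are alone in their block and whose closure is rooted and is not a singleton. Put $A_m=\mathrm{cl}(c_m)$ and $u_m(x)=\cos(2^{m-1}\pi x)$. Define
$$\kappa_{c_m}(x)=x_{c_m}+\eta\,\frac{\sin(2^{m-1}\pi x_{c_m})}{2^{m-1}\pi}\prod_{e\in A_m\setminus\{c_m\}}u_m(x_e),$$
and let $\kappa$ fix the other coordinates.

Each $e\in A_m\setminus\{c_m\}$ has a strictly smaller closure than $c_m$, so $\kappa$ is triangular. For $0<\eta<1$, the map $\psi=\tau\circ\kappa$ is an analytic diffeomorphism of the cube, and
$$\det D\psi=J:=\prod_{m=1}^qJ_m,\qquad J_m=1+\eta\prod_{e\in A_m}u_m(x_e).\tag{6}$$

The formulas give three further properties:

- $\psi$ extends smoothly to the torus $(\mathbb R/2\mathbb Z)^n$;
- $\psi$ commutes with every reflection $x_c\mapsto-x_c$;
- $\psi_A$ depends only on $x_A$ for each $A\in\mathcal L$.

In $C^1$ we have $\psi^{-1}=\mathrm{id}-\eta\zeta+O(\eta^2)$. For each coordinate $c$ moved above, $\zeta_c$ is a product of nonconstant functions, one of each coordinate in $\mathrm{cl}(c)$.

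Fix a point at which all derivatives $\partial_e\zeta_c$ with $e\in\mathrm{cl}(c)$ are nonzero for these $c$. For small $\eta$, the entries of $D\psi^{-1}$ listed in part 2 are nonzero at that point. By analyticity they are nonzero almost everywhere.

**Step 2: structural equations for $J$.** Let $x_i^1$ be the first coordinate of $V_i$. Let $Y_i^{(m)}$ consist of $u_m(x_i^1)$ and the remaining coordinates of $V_i$.

Since $u_{m+1}=2u_m^2-1$, we have the following bijections, up to null sets:
$$Y_i^{(m)}\longleftrightarrow\big(Y_i^{(m+1)},\ \operatorname{sgn}u_m(x_i^1)\big),\qquad x_i\longleftrightarrow\big(Y_i^{(1)},\ \operatorname{sgn}x_i^1\big).$$
Under the uniform law, each displayed sign is fair and independent of the other entry of its pair.

Generate the $Y_i^{(q+1)}$ independently, with the laws induced by the uniform law. We attach signs for $m=q,\dots,1$. At stage $m$, the function $J_m$ has the form
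$$1+\eta\,\sigma^{A_m}\prod_{j\in A_m}g_j\big(Y_j^{(m+1)}\big),\qquad|g_j|\le1,$$
where $A_m$ is now read as a set of variables.

Let $S_1,\dots,S_K$ witness that $A_m$ is rooted. For each nonempty $I\subseteq\{1,\dots,K\}$, introduce a term that accepts all non-perfect labels, with
$$S=\bigcup_{l\in I}S_l,\qquad H=A_m,\qquad\theta=(-1)^{|I|+1}\eta\prod_jg_j.$$
The union is connected because the $S_l$ share a vertex. Each of its sinks is a sink of some $S_l$, so the term is admissible.

No two of these terms are disjoint. In regime $k$, the active terms correspond to the nonempty subsets of $\{l:S_l\cap T_k=\emptyset\}$. This set contains $k$, so their signs sum to one.

For small $\eta$, Lemma 2 therefore gives the signs the conditional law $2^{-d}J_m$ in every regime. After all stages, $Y^{(1)}$ has density $J$ in every regime.

**Step 3: making the regimes differ.** For each $W$ and each factor $a=(S,\beta)$ on $W$ with $F_a\in\mathcal L$, take a trigonometric polynomial $h_a(x_{F_a})$. Require it to have period two and to be odd in $x_j^1$ for every $j\in F_a$.

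Fix a point $x^0$ with no zero coordinate. Choose a degree bound large enough that all derivatives of $h_a$ at $x^0$ of order at most $r$ can be prescribed. To see that this is possible, interpolate the desired derivatives at $x^0$ and zero derivatives at its reflections, then antisymmetrize. The collection $h=(h_a)$ now ranges over a finite-dimensional space.

Because $F_a\in\mathcal L$, the function $h_a\circ\psi$ also depends only on $x_{F_a}$. It is smooth and periodic, with the same parities.

The Fourier expansions of $h_a$ and $h_a\circ\psi$ both have the form $\sigma^{F_a}\theta(Y^{(1)})$, where $\sigma_j=\operatorname{sgn}x_j^1$. Their coefficients decay faster than any power, uniformly for bounded $h$. So the summability condition of Lemma 2 holds for $h$ in a small ball.

By (4), each $a$ defines a term with set $S$, accepted labels $\beta$, and $H=F_a$. Apply Lemma 2 twice:

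- to independent $Y_i^{(1)}$, with the functions $h_a$;
- to the equations of Step 2, with the functions $h_a\circ\psi$.

This gives two models of the design, with positive analytic densities
$$p^k=\sum_\Gamma\prod_{a\in\Gamma}h_a,\qquad\hat p^k=J\cdot(p^k\circ\psi).\tag{7}$$
By (6), they are equivalent for $f=\mathrm{id}$ and $\hat f=\psi$. Then $\phi=\psi^{-1}$, which proves part 2.

**Step 4: sufficient change.** Fix $W$ on which $\mathcal L$ is stable. For factors $a=(S,\beta)$ and $a'=(S',\beta')$ on $W$, write $a\le a'$ if $S\subseteq S'$ and $\beta=\beta'|_S$. This implies $F_a\subseteq F_{a'}$.

Let $\tilde c_a(\lambda)$ be the sum of $\lambda_k$ over the regimes with $b_k|_S=\beta$. Consider such a regime in which $W$ is clean. Every member of $S$ has a directed path inside $S$ to a sink, and the sinks lie in $W$ by (4). So $S$ is a connected subset of $An_k(W)$, and exactly one factor $a'$ of that regime satisfies $a'\ge a$. Conversely, a regime with a factor $a'\ge a$ has $b_k|_S=\beta$. Hence
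$$\tilde c_a=\sum_{a'\ge a}c_{a'}.\tag{8}$$

We claim that, as functionals on contrasts, every $c_a$ with $\operatorname{supp}\mu\subseteq F_a$ lies in
$$\operatorname{span}\{\tilde c_{a'}:F_{a'}\in\mathcal L,\ \operatorname{supp}\mu\subseteq F_{a'}\}.\tag{9}$$

Otherwise some contrast $\lambda$ annihilates (9), while $c_a(\lambda)\ne0$ for some such $a$. Among these factors choose one with maximal scope. Among those with that scope, choose one that is maximal for $\le$.

Its scope is a facet of $\mathcal K_\lambda$, so it lies in $\mathcal L$ by stability. By maximality and (8), $\tilde c_a(\lambda)=c_a(\lambda)\ne0$. This is a contradiction, and the claim follows.

Now let $M$ be free for $(W,\mathcal K)$, with factors $a_\mu$ as in Definition 2.3. Take $h=\epsilon h^*$, where $h^*$ uses only the terms introduced for $W$. Integrating (7) over the variables outside $W$ gives
$$\rho_\lambda=\epsilon\sum_a\tilde c_a(\lambda)h_a^*+O(\epsilon^2),$$
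and the expansion may be differentiated.

From here on, take derivatives in the coordinates of $\mathbb R^n$. They can still be prescribed at $x^0$, and the common density factor from the transfer cancels in $\rho_\lambda$. By (9) we can choose $h^*$ so that
$$\partial^\mu\rho_\lambda(x^0)=\epsilon\,c_{a_\mu}(\lambda)+O(\epsilon^2)\qquad(\mu\in M).$$

Thus the Gram determinant of the functionals (1) on $\Lambda_W(\mathcal K)$, evaluated at $x^0$, is a nonzero analytic function of $h$. There are finitely many triples $(W,\mathcal K,M)$. Almost every $h$ in the ball therefore makes all these determinants nonzero at $x^0$.

For such an $h$, analyticity in $x$ makes them nonzero almost everywhere. This proves part 1. □

**Remark.** One may insist that the structural functions use every edge of $G$. To arrange this, add a function of the other inputs to each uniform private noise, modulo one. No distribution changes.

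### B.7 Soundness: proofs of Theorem 1 and Corollary 1

*Theorem 1.* By induction, using Props. 2 and 3, every member of $\mathcal L_0$ is identified. In particular, the model varies on each margin that the algorithm uses.

By Prop. 4, each generator $A$ of $\mathcal L$ has a partner $\pi(A)\in\mathcal L$ with $D\phi(v)^\top E_{\pi(A)}=E_A$ for all $v$. Invertible linear maps preserve sums, intersections and dimensions. So $\pi$ extends to a dimension-preserving automorphism of $\mathcal L$.

The closures are exactly the nonempty members of $\mathcal L$ that are not unions of strictly smaller members. The block of $i$ is $\mathrm{cl}(i)$ minus the union of its strictly smaller members.

Hence $\pi$ matches each block $B$ with a block $B'$ of the same dimension such that $\pi(\mathrm{cl}\,B)=\mathrm{cl}\,B'$. The estimate $\widehat V_{B'}$ depends only on $V_{\mathrm{cl}\,B}$. Renaming its coordinates as those of $B$ proves soundness. □

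*Corollary 1.* CRID compares a baseline regime with regimes whose perfect sets contain that of the baseline. Factors of unchanged baseline c-components cancel. Every remaining scope lies in $\overline{Pa}(D)$, taken in the baseline graph, for some changed c-component $D$. These sets lie in the set $Q$ that CRID examines.

We show by induction that, whenever the first group of rules removes $V_j\to\widehat V_i$, some member of $\mathcal L_0$ contains $i$ and omits $j$.

For [1, Prop. 3, Lemma 2], let $Z$ be the largest member of $\mathcal L_0$ that omits $j$. It contains all variables already known to be disentangled from $V_j$. The invoked rank condition and Prop. 1(3) make the first derivatives in $Q\setminus Z$ free for $(\mathbf V,2^{Q\cup Z})$. So $Q\cup Z\in\mathcal L_0$.

For [1, Prop. 5], the induction hypothesis gives $\mathbf V\setminus\{i\}\in\mathcal L_0$. Apply Prop. 3 with $W=\mathbf V$ and $Z=\emptyset$.

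Finally, consider [1, Prop. 4]. Let $\mathcal K$ be the clique complex of its Markov network on $Q$. Each set $\overline{Pa}(D)$ above is a clique, so its rank condition makes $M_2(\mathcal K)$ free. Step 3 adds the maximal cliques. If $i$ and $j$ are non-adjacent, a maximal clique containing $i$ omits $j$. □

### B.8 Replication: proof of Lemma 1

A factor on $\mathbf V$ whose c-component misses $R$ is the same in all regimes. It cancels from every contrast. Every other factor belongs to a single copy $t$; denote it by $(a,t)$.

Write a contrast as $\lambda=(\lambda^1,\dots,\lambda^L)$. Choose a linear combination $\nu$ of the $\lambda^t$ such that $c_a(\nu)\ne0$ exactly when some $c_a(\lambda^t)\ne0$. A generic combination has this property.

For $t<L$, let $\nu^t$ equal $\nu$ in copy $t$, $-\nu$ in copy $L$, and zero elsewhere. Then $\nu^t\in\Lambda_{\mathbf V}(\mathcal K_\lambda)$.

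List $M_r(\mathcal K_\lambda)$ as $\mu_1,\dots,\mu_N$, where $N<L$. For each $t\le N$, choose a factor $a_t$ that meets $R$, has $c_{a_t}(\nu)\ne0$, and has scope containing $\operatorname{supp}\mu_t$. The matrix $\big(c_{(a_t,t)}(\nu^{t'})\big)$ is diagonal and invertible.

So $M_r(\mathcal K_\lambda)$ is free, and Step 3 adds the facets of $\mathcal K_\lambda^{[r]}=\mathcal K_\lambda$.

For the last assertion, a minimal set outside a complex has at most one more element than the largest facet. □

### B.9 Completeness: proof of Theorem 2

We use the following counting argument twice. Suppose $\mathcal L'\subseteq\mathcal L$, and some equivalent pair satisfying the chosen assumption attains every Jacobian entry allowed by $\mathcal L'$. Theorem 1 gives
$$\sum_in_i\dim\mathrm{cl}'(i)\le\sum_in_i\dim\mathrm{cl}(i).$$
Since $\mathrm{cl}(i)\subseteq\mathrm{cl}'(i)$ for every $i$, the two lattices coincide.

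**(a)** The output is sound by Theorem 1 and stable on $\mathbf V$ by saturation. Prop. 5 supplies the pair required for exactness.

If all $n_i\ge2$, every variable is movable in every lattice. Apply Prop. 5 to the lattice generated by the facets of all $\mathcal K_\lambda$ on $\mathbf V$. The counting argument shows that this lattice is the output.

**(b)** Let $\mathcal L'$ be the lattice produced by iteration (2). Its initial lattice contains $\{t\}$ for every perfect target $t$. It also contains each $U_i$, which is a union of scopes on $\mathbf V$. So $W_{ik}$ always belongs to the current lattice.

*The iteration is well defined.* Let $C$ be the c-component of $i$ in $G$. We have $\mathrm{cl}(i)\subseteq\overline{Pa}(C)\subseteq U_i\cup C$. Hence
$$An_k(W_{ik})\subseteq U_i\cup T_k\cup C,\qquad An_k(W_{ik})\setminus W_{ik}\subseteq C\setminus T_k.$$
A directed edge of $G_k$ from $C\setminus T_k$ into $An_k(W_{ik})$ must end in $C\setminus T_k$. It is therefore accompanied by a bidirected edge. So $W_{ik}$ is clean in regime $k$.

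Write $S_{ik}$ for the c-component of $i$ in $G_k[An_k(W_{ik})]$, and $F_{ik}$ for its scope.

*It takes polynomial time.* It suffices to store the closures. Adding a set $F$ replaces $\mathrm{cl}(j)$ by $\mathrm{cl}(j)\cap F$ for each $j\in F$. At most $d^2$ rounds change a closure. Below, $S_{ik}$ and $F_{ik}$ take their final values.

*LatticeID finds every member of $\mathcal L'$.* Let $W\in\mathcal L_0$ be clean in regime $k$. Take a factor on $W$ in that regime, with c-component $S$ and scope $F$, and choose $i\in S$.

Modularity supplies $1+\dim F$ regimes with graph $G_k$ that differ only at $i$. Their factors on $S$ are distinct, and all their other factors agree. So the first derivatives on $F$ are free for $(W,2^F)$, and Step 2 adds $F$. By induction along the iteration, $\mathcal L'\subseteq\mathcal L_0$.

*Every variable is movable in $\mathcal L'$.* If $\mathrm{cl}'(i)\ne\{i\}$, then $i$ lies in no $T_k$. Each $S_{ik}\subseteq C\setminus T_k$ is connected and contains $i$. By (4), its sinks lie in $W_{ik}\cap(C\setminus T_k)\subseteq\mathrm{cl}'(i)$. Since $i\in F_{ik}\in\mathcal L'$,
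$$\mathrm{cl}'(i)\subseteq F_{ik}\subseteq\overline{Pa}(S_{ik}).$$
Thus $\mathrm{cl}'(i)$ is rooted.

*$\mathcal L'$ is stable on each of its members.* Let $W\in\mathcal L'$ be clean in regime $k$. Take a factor with c-component $S$ and scope $F$. It suffices to show that $F\in\mathcal L'$. This is immediate if $S$ is a perfect target, so suppose $S\subseteq C\setminus T_k$. Let $U$ be the union of the c-components preceding $C$.

For $i\in S\cap W$, the set $S_{ik}$ is connected and consists of $G_k$-ancestors of $\mathrm{cl}'(i)\subseteq W$. Hence $S_{ik}\subseteq S$.

Conversely, each member of $S$ has a directed path inside $S$ to a sink $i\in S\cap W$. Each edge of this path is accompanied by a bidirected edge, so the path lies in $S_{ik}$. Therefore $S=\bigcup_{i\in S\cap W}S_{ik}$.

A parent of $S$ that lies in $C\setminus T_k$ belongs to $S$, and the same holds for $S_{ik}$. Together with cleanliness, this gives
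$$F=(S\cap W)\cup\big(\overline{Pa}(S)\cap(U\cup T_k)\big),$$
$$F_{ik}=\big(S_{ik}\cap\mathrm{cl}'(i)\big)\cup\big(\overline{Pa}(S_{ik})\cap(U\cup T_k)\big).$$
It follows that $F=\bigcup_{i\in S\cap W}F_{ik}\in\mathcal L'$.

*Conclusion.* Apply Prop. 5 to $\mathcal L'$. The resulting pair attains every entry allowed by $\mathcal L'$. A set identified in its true model must therefore contain $\mathrm{cl}'(i)$ whenever it contains $i$, and so belongs to $\mathcal L'$.

The true model varies on every member of $\mathcal L'$, so it satisfies the block version. The counting argument gives $\mathcal L'=\mathcal L_0=\mathcal L$, and the map is exact. □

## C Related Work Discussion

**Closest work.** The problem and the use of c-components to compare distributions come from [1]. A form of the disentanglement map appears earlier in [15]. Jin and Syrgkanis [5] established the surrounding-parent ambiguity and its necessity without confounding. Theorem 2(b) gives the corresponding exact answer with confounding and perfect interventions, for a known graph. Recent work also treats block disentanglement for latent DAGs [17] and latent confounding in linear models [18].

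**Positive criteria.** Prop. 2 adapts the rank arguments of [1, 4]. Intersections of identified blocks are used in [14]. Prop. 3 extends [1, Prop. 5], which rests on a lemma of [12]; the sparsity of monotone triangular maps is studied in [13]. The case $s=2$ of Prop. 4 corresponds to [6]. Ng et al. [7] use third derivatives and sufficient change on ancestral margins in restricted noise models. Brady et al. [16] use higher derivatives of the decoder.

**The converse.** Volume-preserving ambiguities go back to [2], and (6) is a Riesz product. Lemma 2 borrows parity along a bidirected tree from the hedge construction [10]. It also follows Evans's perturbations of the uniform law [11], whose heads and tails motivate rooted sets. The new step is to combine these ideas so that the same construction works in two coordinate systems, across all regimes, while retaining sufficient change of any prescribed order.
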